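# A CHARACTERIZATION OF THE BOREL FUNCTORS THAT ARE SEPARABLY REDUCIBLE BY RICH FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quantity attached to the points of complete metric structures, such as the rate of metric regularity of a mapping with closed graph. Assume that on separable structures it is a Borel function of the data on a dense sequence. We prove that it is separably reducible by rich families if and only if it is preserved whenever the infima of countably many Lipschitz functions are preserved. These functions are given by (possibly infinitary) formulas that do not depend on the structure. This holds on every class whose separable members form an analytic class and which is closed under unions of continuous $\omega_1$-chains and under passage to the members of some rich family. The proof rests on a dichotomy: if no such formulas exist, there is a continuous chain of $\omega_1$ separable structures, on no two of which the quantity agrees.

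*2020 Mathematics Subject Classification.* Primary 46B26, 49J53; Secondary 03E15, 03C75.

*Key words and phrases.* Separable reduction, rich family, Borel functor, metric regularity, Gandy–Harrington topology.

## 1. Introduction

This paper determines the relation between three notions:

- Borel functors;
- separable reduction by rich families;
- closing off under countably many infima.

We describe them informally first.

(a) As in [9], a *functor* is a rule that turns a space carrying some data into a function on that space. Examples are the slope of a function, the rate of metric regularity of a set-valued mapping, and the indicator of the set of smooth points of a norm. On a separable space, each of them can be computed from the data on any dense sequence by countable operations. We call such functors *Borel*.

(b) A closed separable subspace *reduces* a functor if the values computed in the subspace and in the whole space agree at all points of the subspace. One wants the reducing subspaces to include a *rich family* in the sense of Borwein and Moors [2], because countably many reductions can then be made at once. Some Borel functors admit such families and some do not. For instance, Fréchet differentiability does and Gâteaux differentiability does not.

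(c) The usual way to obtain a rich family is to write down countably many auxiliary Lipschitz functions $\psi$ and to take the subspaces $S$ such that
$$\inf_{u\in S}\psi(\bar x,u)=\inf_{u\in X}\psi(\bar x,u)\quad\text{for all tuples }\bar x\text{ from }S.$$
The difficulty lies in finding functions that control the functor at *every* point of $S$, including the points that appear only on taking the closure.

Rich families for Fréchet subdifferentials were constructed in [5, 8]. Ioffe [14] reduced metric regularity near a given point. Fabian, Ioffe and Revalski [9] then reduced the rate of regularity at all points at once, taking the auxiliary functions from a criterion based on Ekeland's principle. In [10] they extracted a general sufficient scheme from arguments of this kind. The papers [4, 6] compare the formulations of reduction theorems by rich families and by elementary submodels. These works leave open which functors can be reduced, and whether a reduction theorem can be true without being obtainable as in (c).

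We answer both questions for Borel functors on *admissible* classes. These are defined in Section 5 and include the class of Banach spaces and the class of closed-graph mappings between complete metric spaces. Theorem 10 says that such a functor is separably reducible by rich families if and only if it can be reduced as in (c). Moreover, the functions $\psi$ are given by formulas that are the same for all members of the class. The hypothesis provides only some rich family in each space, with no uniformity or definability. The formulas may involve infima of sequences of simpler formulas.

The theorem comes from a dichotomy for coherent coanalytic relations between a separable space and a subspace (Theorem 9). Two practical tests follow. First, every obstruction to reducibility already appears in density $\aleph_1$ (Corollary 11). Second, if the class has only countably many separable members up to isomorphism, the only obstruction is a pointwise limit of isomorphisms that changes the functor (Corollary 12). Section 6 shows that neither "Borel" nor "rich" can be dropped from the characterization.

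Several tools come from logic. Proposition 2 is a form of Vaught's transform [17], whose metric versions are in [1, 3]. The passage from one elementary pair to an uncountable chain follows the idea of Gregory's theorem [13]. For discrete structures and the relation of equality, Theorem 9 is essentially that theorem, and together with Corollary 12 it gives essentially a theorem of Gao [11]. The metric setting adds a difficulty. The point at which a functor changes is a limit point, Lipschitz formulas do not control it, and later extensions may undo the change. Section 4 overcomes this with a homogeneity argument of Solovay's type. Forcing is used there only to prove an absolute statement, so all results are theorems of ZFC.

Throughout, $\mathbb N=\{0,1,\dots\}$, finite powers carry the maximum metric, and $a|n=(a_0,\dots,a_{n-1})$. A family of nonempty closed separable subsets of $X$ is *rich* if every separable subset lies in a member, and the closure of the union of an increasing sequence of members is a member. Countable intersections of rich families are rich ([2]; [9, Proposition 4]).

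## 2. Structures and formulas

Fix positive integers $n_0=2,n_1,n_2,\dots$. A *structure* is a nonempty complete metric space $X$ with functions $R_i:X^{n_i}\to\mathbb R$ that are 1-Lipschitz in each variable, where $R_0$ is the metric $d$. An *isomorphism* is a bijection preserving all $R_i$. A nonempty closed subset of $X$ is a structure under the restricted functions, and inclusions between structures are always meant in this sense.

For example, a Banach space is described by the functions $\|\sum\lambda_jx_j\|$ with rational $|\lambda_j|\le1$. A nonempty closed set, such as a graph or an epigraph, is described by its distance function.

*Formulas* are generated by the following rules.

1. If $g:\mathbb R^m\to[0,1]$ is Lipschitz, then $g(R_{i_1}(\cdots),\dots,R_{i_m}(\cdots))$, with variables in the empty places, is a formula.
2. If $g$ is as above and $\psi_1,\dots,\psi_m$ are formulas, then so is $g(\psi_1,\dots,\psi_m)$.
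3. If $\psi(\bar x,u)$ is a formula, then so is $\inf_u\psi(\bar x,u)$.
4. If the formulas $\psi_k(\bar x)$, $k\in\mathbb N$, in the same finite tuple of variables, have one Lipschitz constant valid for all $k$ and all structures, then $\inf_k\psi_k(\bar x)$ is a formula.

A formula $\psi$ in $n$ variables defines a Lipschitz function $\psi^X:X^n\to[0,1]$ on each structure $X$. Suprema are obtained by using $1-\psi$.

A *scheme* is a countable set $\Sigma$ of formulas containing all subformulas of its members. A nonempty closed set $S\subset X$ is *$\Sigma$-closed in $X$* if
$$\inf_{u\in S}\psi^X(\bar x,u)=\inf_{u\in X}\psi^X(\bar x,u)\tag{1}$$
whenever $\inf_u\psi(\bar x,u)$ belongs to $\Sigma$ and $\bar x$ is a tuple from $S$. By induction on formulas, this is equivalent to $\psi^S=\psi^X$ on $S$ for all $\psi\in\Sigma$. Hence the relation is transitive. Also, if $S\subset S'$ are both $\Sigma$-closed in $X$, then $S$ is $\Sigma$-closed in $S'$.

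**Proposition 1.** *For every scheme $\Sigma$, the separable $\Sigma$-closed subsets of a structure form a rich family.*

*Proof.* Start with a nonempty countable set $C_0$. Obtain $C_{k+1}$ from $C_k$ by adding a minimizing sequence for the right side of (1), for each relevant $\psi$ and each tuple from $C_k$. The closure $S$ of $\bigcup C_k$ satisfies (1) for a dense set of tuples. Both sides of (1) are Lipschitz in $\bar x$, so $S$ is $\Sigma$-closed. The same density argument applies to the closure of an increasing union of $\Sigma$-closed sets. □

The *table* $\tau(a)$ of a sequence $a\in X^{\mathbb N}$ is the countable array of all numbers $R_i(a_{j_1},\dots,a_{j_{n_i}})$. The set $T$ of all tables is closed in a countable power of $\mathbb R$, being defined by the pseudometric axioms and the Lipschitz inequalities.

A *code* of a separable structure is the table of a dense sequence in it. If two dense sequences have the same table, there is a unique isomorphism taking one to the other.

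A *pair* $(B,C)$ consists of separable structures $B\subset C$. A *code* of the pair is a table
$$\tau(b,c):=\tau(b_0,c_0,b_1,c_1,\dots),$$
where $b$ is dense in $B$ and $c$ is dense in $C$. For arbitrary sequences $b,c$ in a structure we put $\pi_0\tau(b,c)=\tau(b)$ and $\pi_1\tau(b,c)=\tau(c)$. This defines continuous maps $\pi_0,\pi_1:T\to T$.

All classes of structures or of pairs are assumed closed under isomorphism. A class of separable structures or of pairs is *analytic*, *coanalytic* or *Borel* if the set of all codes of its members is.

**Proposition 2.** *For every Borel set $W\subset T$ and $n\ge1$ there is a 1-Lipschitz formula $\delta_{W,n}$ with the following property. If $B$ is separable, $\bar x\in B^n$ and $0<r\le1$, then $\delta^B_{W,n}(\bar x)<r$ exactly when*
$$\{a\in B^{\mathbb N}:\ d(a|n,\bar x)<r,\ \tau(a)\in W\}$$
*is nonmeager in $B^{\mathbb N}$.*

*Proof.* For a formula $\theta$ in $m\ge n$ variables, put
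$$\theta^\flat(\bar x)=\inf_k\ \inf_{\bar u}\ \min\{1,\ d(\bar u|n,\bar x)+(1-k\theta(\bar u))^+\}.$$
For each $k$ the inner infimum is 1-Lipschitz in $\bar x$, so $\theta^\flat$ is a formula. Its value is the distance from $\bar x$ to $\{\bar u|n:\theta(\bar u)>0\}$, truncated at 1.

We argue by induction on $W$, for all $n$ at once. Suppose $W$ is defined by an open condition on finitely many entries. Then $\tau(a)\in W$ is equivalent to $\theta(a|m)>0$ for some $m\ge n$ and some $\theta$ given by rule 1, and we take $\theta^\flat$. For $W=\bigcup_kW_k$ take $\inf_k\delta_{W_k,n}$.

For complements, note that $A=\{a:\tau(a)\in W\}$ has the Baire property. So its complement is nonmeager in the open set $\{a:d(a|n,\bar x)<r\}$ exactly when $A$ is meager in some nonempty open subset of that set. This means that $\delta_{W,m}(\bar u)>0$ for some $m\ge n$ and some $\bar u$ with $d(\bar u|n,\bar x)<r$. Thus we may take $\delta_{T\setminus W,n}=\inf_{m\ge n}(\delta_{W,m})^\flat$. □

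## 3. Generic pairs

In this section an analytic class of pairs is fixed, and its members are called *bad*. We show that if no scheme excludes the bad pairs, then bad extensions can be iterated transfinitely.

Choose a real $p$ such that the sequence $(n_i)$ is recursive in $p$ and the set of codes of bad pairs is $\Sigma^1_1(p)$. Call the $\Sigma^1_1(p)$ subsets of $T$ *effective*. There are countably many of them, and any countably many given analytic sets become effective for a suitable $p$.

A *dense family* is a family of nonempty effective sets that is closed under taking nonempty effective subsets and has a member inside every nonempty effective set. We use three standard facts; see [12, Chapter 1 and Appendix A] and [7].

**(E1)** The class $\Sigma^1_1(p)$ contains the relations arithmetical in $p$. It is closed under finite unions and intersections, quantifiers over integers, and existential quantifiers over reals.

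**(E2)** Disjoint effective sets can be separated by a $\Delta^1_1(p)$ set. The $\Delta^1_1(p)$ sets are Borel. They can be listed as $W_e$, $e\in N\subset\mathbb N$, so that both relations "$e\in N$ and $t\in W_e$" and "$e\in N$ and $t\notin W_e$" are $\Pi^1_1(p)$.

**(E3)** There are dense families $\mathcal D_1,\mathcal D_2,\dots$ such that the members of $\mathcal D_k$ have diameter at most $1/k$ in a fixed metric on $T$, and every decreasing sequence of nonempty effective sets having a term in each $\mathcal D_k$ has nonempty intersection.

Fact (E3) expresses the completeness of the Gandy–Harrington topology. That topology has a dense effective Polish subspace in which the effective sets form a base of clopen sets. One takes for $\mathcal D_k$ the effective subsets of this subspace that are small both in its complete metric and in the metric of $T$.

When applying (E1), we treat a quantifier over the dense sequences of a coded structure as a quantifier over joint tables, subject to an arithmetical condition.

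Call a code $\tau(b,c)$ of a pair $(B,C)$ *split* if there are a $\Delta^1_1(p)$ set $W$, a tuple $\bar x=(b_{j_0},\dots,b_{j_{n-1}})$ and a rational $\varepsilon>0$ such that

- $\tau(a)\in W$ for every dense sequence $a$ in $B$ with $d(a|n,\bar x)<\varepsilon$;
- $\tau(a)\notin W$ for every dense sequence $a$ in $C$ with $d(a|n,\bar x)<\varepsilon$.

Let $P$ be the set of codes of bad pairs that are not split. Let $\Sigma_p$ be the scheme generated by the formulas $\delta_{W,n}$ with $W\in\Delta^1_1(p)$ and $n\ge1$.

**Lemma 3.** *The set $P$ is effective. It contains the codes of every bad pair $(B,C)$ in which $B$ is $\Sigma_p$-closed in $C$.*

*Proof.* Being split is a $\Pi^1_1(p)$ property by (E1) and (E2). Dense sequences form a residual subset of $B^{\mathbb N}$, and likewise of $C^{\mathbb N}$. So for a split code we have $\delta^B_{W,n}(\bar x)=0$ and $\delta^C_{W,n}(\bar x)\ge\min\{1,\varepsilon\}$. □

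For $U\subset T$ and a separable structure $B$, let $U(B)$ be the set of dense sequences in $B$ whose tables lie in $U$. For $\bar x\in B^n$ put
$$\rho^B_U(\bar x)=\inf\{d(a|n,\bar x):a\in U(B)\}.$$
This function is 1-Lipschitz or identically $+\infty$.

**Lemma 4.** *Fix an effective set $U$, indices $j_0,\dots,j_{n-1}$ and rationals $0<r<r'$. For a code $\tau(b,c)$ of a pair $(B,C)$, write $\bar x=(b_{j_0},\dots,b_{j_{n-1}})$. Let $F_0$ be the set of codes with $\rho_U^B(\bar x)<r$, and $F_1$ the set of codes with $\rho^C_U(\bar x)<r'$. Then the nonempty effective sets that are disjoint from $P\cap F_0$ or contained in $F_1$ form a dense family.*

*Proof.* The sets $F_0$ and $F_1$ are effective. So it suffices to show that every nonempty effective $Q\subset P\cap F_0$ meets $F_1$. Suppose that $Q$ does not, and put $\varepsilon=(r'-r)/2$.

Let $U_0$ consist of the tables $\tau(a)$ such that $\rho_U(a|n)<r+\varepsilon$ in the structure in which $a$ is dense. Let $U_1$ consist of the tables $\tau(a)$ such that, for some code in $Q$, the sequence $a$ is dense in the corresponding $C$ and $d(a|n,\bar x)<\varepsilon$.

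Both sets are effective. They are disjoint, since in the second case $\rho^C_U(a|n)>r'-\varepsilon=r+\varepsilon$. By (E2), some $\Delta^1_1(p)$ set $W$ contains $U_0$ and misses $U_1$. Then $W$, $\bar x$ and $\varepsilon$ show that every code in $Q$ is split, which contradicts $Q\subset P$. □

Given a dense family $\mathcal D$ and an effective set $Q$, define two families of nonempty effective sets:
$$\mathcal D'=\{U:\ \pi_0U\in\mathcal D\text{ and }\pi_1U\in\mathcal D\},$$
$$\mathcal D_Q=\{U:\ U\cap\pi_0Q=\emptyset,\text{ or }U\subset\pi_0Q'\text{ for some }Q'\in\mathcal D\text{ with }Q'\subset Q\}.$$
Both are dense. For the first, intersect a given $U$ with the preimage of a member of $\mathcal D$ contained in $\pi_0U$, and repeat with $\pi_1$. For the second, if $U$ meets $\pi_0Q$, choose $Q'\in\mathcal D$ inside $Q\cap\pi_0^{-1}U$ and take $\pi_0Q'$.

Call a countable collection $\mathfrak D$ of dense families *saturated* if it contains a sequence as in (E3), contains all the families of Lemma 4, and is closed under the operations $\mathcal D\mapsto\mathcal D'$ and $\mathcal D\mapsto\mathcal D_Q$. Such collections exist, and we fix one. A table is *generic* if it belongs to a member of each family in $\mathfrak D$.

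**Lemma 5.**

(i) *Every nonempty effective set contains a generic table. The images of a generic table under $\pi_0$ and $\pi_1$ are generic.*

(ii) *If $Q$ is effective and $t\in\pi_0Q$ is generic, then $t=\pi_0q$ for some generic $q\in Q$.*

(iii) *If $B$ has a generic code and $U$ is effective, then the members of $U(B)$ with generic tables are dense in $U(B)$ in the product topology.*

*Proof.* Part (i) follows from (E3) and from closure under $\mathcal D\mapsto\mathcal D'$.

For (ii), let $\mathcal D\in\mathfrak D$. Since $t$ lies in a member of $\mathcal D_Q$, we have $t\in\pi_0Q'$ for some $Q'\in\mathcal D$ contained in $Q$. Repeating this step, we obtain effective sets $Q\supset Q_1\supset Q_2\supset\cdots$, with a term in each family of $\mathfrak D$ and with $t\in\pi_0Q_k$ for all $k$. By (E3) they shrink to a common point $q$. It is generic, and $\pi_0q=t$ by continuity.

For (iii), let $b$ be dense in $B$ with $\tau(b)$ generic. Given $a\in U(B)$, $n$ and a rational $\varepsilon>0$, choose $j_i$ with $d(a_i,b_{j_i})<\varepsilon$ for $i<n$. Let $Q$ be the effective set of tables $\tau(b',a')$ such that $b'$ and $a'$ have the same closure, $\tau(a')\in U$, and $d(a'_i,b'_{j_i})<\varepsilon$ for $i<n$.

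Then $\tau(b)\in\pi_0Q$. By (ii) there is a generic $\tau(b',a')\in Q$ with $\tau(b')=\tau(b)$, and we may identify $b'$ with $b$. Now $a'\in U(B)$ has a generic table, and $d(a'|n,a|n)<2\varepsilon$. □

For a pair $(B,C)$, write $B\sqsubseteq C$ if for every effective $U$ the set $U(B)$ lies in the closure of $U(C)$ in $C^{\mathbb N}$. This relation is reflexive and transitive. Let $\mathcal G$ be the class of structures having a generic code in $\pi_0P$.

**Proposition 6.** *Suppose that $P\ne\emptyset$. Then $\mathcal G\neq\emptyset$, and the following hold.*

(i) *If $B\sqsubseteq C$, $B$ has a code in an effective set $U$, and $C$ has a generic code, then $C$ has a generic code in $U$.*

(ii) *For every $B\in\mathcal G$ there is $C\in\mathcal G$ such that $(B,C)$ is bad and $B\sqsubseteq C$.*

(iii) *If $B_0\sqsubseteq B_1\sqsubseteq\cdots$ are in $\mathcal G$ and $B$ is the completion of their union, then $B\in\mathcal G$ and $B_k\sqsubseteq B$ for all $k$.*

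*Proof.* That $\mathcal G\ne\emptyset$ follows from Lemma 5(i), and part (i) follows from Lemma 5(iii).

(ii) Use Lemma 5(ii) to lift a generic code $\tau(b)\in\pi_0P$ of $B$ to a generic $q=\tau(b,c)\in P$. This gives a bad pair $(B,C)$, and $C$ has the generic code $\pi_1q$.

The table $q$ lies in $P$ and in a member of each family of Lemma 4. Hence $\rho^C_U\le\rho^B_U$ on tuples of terms of $b$, for every effective $U$. By continuity the inequality holds on all tuples from $B$, so $B\sqsubseteq C$. Part (i), with $U=\pi_0P$, gives $C\in\mathcal G$.

(iii) Let $U$ be effective, $a\in U(B_0)$, $n\geq 1$ and $\varepsilon>0$. List $\mathfrak D$ as $\mathcal E_0,\mathcal E_1,\dots$. Choose points $z_k\in B_k$ so that every tail of $(z_k)$ is dense in $B$. Put $a^0=a$, $U_0=U$ and $m_0=n$.

Suppose that $a^k\in U_k(B_k)$ and $m_k$ have been chosen. By $B_k\sqsubseteq B_{k+1}$ and Lemma 5(iii), there is $a^{k+1}\in U_k(B_{k+1})$ with a generic table and with
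$$d(a^{k+1}|m_k,\ a^k|m_k)<2^{-k-1}\varepsilon .$$
Choose $U_{k+1}\in\mathcal E_k$ with $\tau(a^{k+1})\in U_{k+1}\subset U_k$. Choose $m_{k+1}>m_k$ so that $d(a^{k+1}_i,z_{k+1})<2^{-k}$ for some $i<m_{k+1}$.

The sequences $a^k$ converge coordinatewise to a sequence $a'$. It is dense in $B$, and $d(a'|n,a|n)\le\varepsilon$. By (E3), $\tau(a')=\lim\tau(a^k)$ is the common point of the sets $U_k$. So it is generic and lies in $U$. This proves $B_0\sqsubseteq B$, and the choice $U=\pi_0P$ gives $B\in\mathcal G$. The same argument can start from any $B_k$. □

## 4. Chains of bad pairs

A *continuous chain* is an increasing family $(B_\xi)_{\xi<\omega_1}$ of separable structures such that $\bigcup_{\xi<\lambda}B_\xi$ is dense in $B_\lambda$ for every limit ordinal $\lambda$. Its union is complete, so it is a structure of density at most $\aleph_1$. Every tail of the chain is a rich family in the union.

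Proposition 6 yields a continuous chain whose consecutive pairs are bad. This is not enough for our purpose, because a rich family may skip all successor stages. We need every pair in the chain to be bad.

Throughout this section we assume that $P\ne\emptyset$, that both members of each bad pair belong to an analytic class $\mathcal K$, and that

$(*)$ *if $B\subset C\subset D$ are in $\mathcal K$ and $(B,C)$ is bad, then $(B,D)$ or $(C,D)$ is bad.*

The plan is to apply Section 3 a second time, to discrete structures in which a whole subspace is named by a single element.

Let $(e_\iota)_{\iota\in I}$ be a nonempty family of sequences in a structure. Give $I$ the metric with values 0 and 1, and the countably many functions
$$(\iota_1,\dots,\iota_{n_i})\mapsto\tfrac1\pi\arctan R_i\big(e_{\iota_1}(m_1),\dots,e_{\iota_{n_i}}(m_{n_i})\big),\qquad i,m_1,\dots,m_{n_i}\in\mathbb N .$$
We call the result an *index structure*. It is a structure in the sense of Section 2, for another sequence of arities.

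For nonempty $J\subset I$, let $[J]$ be the closure of the set of all terms of the sequences $e_\iota$, $\iota\in J$. The index structure determines $[I]$ and these sequences up to isomorphism. Index structures are characterized by conditions on their finite subsets. Hence the countable ones form a Borel class, and an increasing union of index structures is an index structure.

Call a pair $(I,I')$ of countable index structures *marked* if $([I],[I'])$ is bad and $[I]=[\{\iota\}]$ for some $\iota\in I'$. The marked pairs form an analytic class.

**Proposition 7.** *For every scheme $\Sigma'$ for index structures, there is a marked pair $(I,I')$ in which $I$ is $\Sigma'$-closed in $I'$.*

*Proof.* For countable index structures, being $\Sigma'$-closed is a Borel condition. So the proposition asserts that a certain analytic set is nonempty. By absoluteness it suffices to prove this in some forcing extension of the universe $V$. The facts about forcing used below can be found in [16, Chapters 14, 15, 25 and 26].

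*Step 1: homogeneity.* Let $\lambda=(2^{\aleph_0})^V$, and let $G$ be generic for the collapse $\operatorname{Col}(\omega,\lambda)$. We identify effective sets with their definitions.

The following are all expressed by $\Pi^1_2$ or simpler statements: nonemptiness of and inclusions between effective sets, the property in (E3), the invariance of our classes under isomorphism, and the assumptions of this section. By Shoenfield's theorem they have the same truth value in $V$ and in $V[G]$. Therefore the collection $\mathfrak D$ of *all* dense families of $V$ is countable and saturated in $V[G]$. From now on we work in $V[G]$ and use Proposition 6 with this $\mathfrak D$. We claim:

(H) *If a statement with parameters from $V$ holds for a generic table $t$, then it holds for all generic tables in some effective set containing $t$.*

Indeed, the effective sets containing $t$ form a $V$-generic filter $G_t$ on the countable poset of nonempty effective sets. The table $t$ is recovered from $G_t$ as the point to which its members shrink. The model $V[G_t]$ preserves $\omega_1^V$, so it differs from $V[G]$.

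By the factor theorem for the collapse, $V[G]$ is a $\operatorname{Col}(\omega,\lambda)$-extension of each of its proper submodels of the form $V[G_t]$. The collapse is weakly homogeneous, so the given statement about $t$ is forced over $V[G_t]$ by the trivial condition. This fact is in turn forced over $V$ by some $U\in G_t$. The same factorization applies to every generic $t'\in U$, and (H) follows.

*Step 2: a generic chain.* Let $\mathbb S$ consist of the families $q=(B_\xi,e_\xi)_{\xi\le\alpha}$, $\alpha<\omega_1$, taken up to isomorphism, such that

- $B_\xi\in\mathcal G$, and $e_\xi$ is a dense sequence in $B_\xi$;
- $B_\xi\sqsubseteq B_\eta$ for $\xi<\eta\le\alpha$;
- the family is continuous at limit ordinals.

We call $\alpha$ the length of $q$, and order $\mathbb S$ by end extension. By Proposition 6(iii), $\mathbb S$ is $\sigma$-closed, so it adds no reals and preserves $\omega_1$. A condition can be prolonged to any countable length by repeating its last member. Thus $\mathbb S$ adds a continuous chain $(B_\xi)_{\xi<\omega_1}$ in $\mathcal G$, together with the sequences $e_\xi$. In that extension put
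$$A_\xi=\{\eta>\xi:\ (B_\xi,B_\eta)\text{ is bad}\}.$$

If $\xi\le\alpha$, deleting the members of $q$ before $B_\xi$ gives a condition $q^\xi$. Since $\sqsubseteq$ is transitive, the extensions of $q$ correspond bijectively to those of $q^\xi$. Also, $\xi+\eta=\eta$ for all large $\eta<\omega_1$. Hence
$$q\Vdash\text{“}A_\xi\text{ is stationary”}\iff q^\xi\Vdash\text{“}A_0\text{ is stationary”}.\tag{2}$$

Call $B\in\mathcal G$ *unstable* if some condition whose first member is isomorphic to $B$ forces $A_0$ to be stationary.

There is an unstable structure. To see this, take a bad pair $B\sqsubseteq C$ in $\mathcal G$ and regard it as a condition of length 1. Since $\mathcal G\subset\mathcal K$, assumption $(*)$ shows that this condition forces $A_0\cup A_1$ to contain every $\eta>1$. So some extension of it forces a specified one of the two sets to be stationary. By (2), $B$ or $C$ is unstable.

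Next, if $B$ is unstable and $B\sqsubseteq C\in\mathcal G$, then $C$ is unstable. Indeed, instability is defined in $V[G]$ with parameters from $V$. By (H), $B$ has a code in an effective set all of whose generic members code unstable structures. Proposition 6(i) now applies.

*Step 3: the marked pair.* In the $\mathbb S$-extension, the sequences $e_\xi$ make $\omega_1$ an index structure. Let $\Gamma$ be the set of limit ordinals $\gamma$ such that the initial segment $\gamma$ is $\Sigma'$-closed in $\omega_1$. By Proposition 1, $\Gamma$ is closed and unbounded.

Start from a condition $q_0$ whose first member is unstable. Choose successive extensions $q_k$, of lengths $\alpha_k$, so that $q_{k+1}$ forces some ordinal between $\alpha_k$ and $\alpha_{k+1}$ into $\Gamma$. Put $\gamma=\sup\alpha_k$, and let $B_\gamma$ be the completion of the union of all the structures chosen so far.

By Proposition 6(iii) and Step 2, $B_\gamma$ is unstable. Attach at position $\gamma$ a condition that witnesses this. By (2), the resulting condition forces that $\gamma\in\Gamma$ and that $A_\gamma$ is stationary.

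In a corresponding extension choose $\eta\in A_\gamma\cap\Gamma$. Then $\gamma$ is $\Sigma'$-closed in $\eta$. Moreover, $[\gamma]=B_\gamma=[\{\gamma\}]$ and $[\eta]=B_\eta$. So the pair $(\gamma,\eta)$ is marked. □

**Proposition 8.** *There is a continuous chain $(B_\xi)_{\xi<\omega_1}$ such that $(B_\xi,B_\eta)$ is bad whenever $\xi<\eta$.*

*Proof.* We are back in $V$. Let $U$ be the set of tables of enumerations $(\iota_0,\iota_1,\dots)$ of countable index structures $I$ for which $([\{\iota_0\}],[I])$ is bad. This set is analytic.

Apply Section 3 with marked pairs in place of bad pairs, choosing the parameter so that $U$ is also effective. By Proposition 7 and Lemma 3, the hypothesis of Proposition 6 holds. Transfinite recursion therefore gives a continuous chain of countable index structures $I_\xi$ such that $(I_\xi,I_{\xi+1})$ is marked and $I_\xi\sqsubseteq I_\eta$ for $\xi<\eta$.

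The structures $B_\xi=[I_\xi]$ form a continuous chain. Given $\xi<\eta$, choose $\iota\in I_{\xi+1}$ with $[\{\iota\}]=B_\xi$. Any enumeration of $I_{\xi+1}$ that begins with $\iota$ lies in $U(I_{\xi+1})$. It is therefore a coordinatewise limit of members of $U(I_\eta)$. The metric is discrete, so one of these also begins with $\iota$. This says that $(B_\xi,B_\eta)$ is bad. □

## 5. Main result

We first treat relations between a separable structure and a substructure. A class $\Theta$ of pairs is *coherent* on a class $\mathcal K$ if, for all $B\subset C\subset D$ in $\mathcal K$,
$$(B,D)\in\Theta\ \text{ and }\ (C,D)\in\Theta\quad\Longrightarrow\quad(B,C)\in\Theta .$$
The name is borrowed from the corresponding axiom for Shelah's abstract elementary classes.

**Theorem 9.** *Let $\mathcal K$ be an analytic class of separable structures, and let $\Theta$ be a coanalytic class of pairs that is coherent on $\mathcal K$. Then exactly one of the following holds.*

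(A) *There is a scheme $\Sigma$ such that $(B,C)\in\Theta$ whenever $B,C\in\mathcal K$ and $B$ is $\Sigma$-closed in $C$.*

(B) *There is a continuous chain $(B_\xi)_{\xi<\omega_1}$ in $\mathcal K$ such that $(B_\xi,B_\eta)\notin\Theta$ for all $\xi<\eta$.*

*Proof.* A chain as in (B) is a rich family in its union. By Proposition 1, for any scheme $\Sigma$ it has two members that are $\Sigma$-closed in the union. The first is then $\Sigma$-closed in the second, so (A) fails.

Conversely, call a pair bad if both its members are in $\mathcal K$ and it is not in $\Theta$. The bad pairs form an analytic class, and coherence gives $(*)$. If (A) fails for the scheme $\Sigma_p$, then $P\ne\emptyset$ by Lemma 3. Proposition 8 now gives (B). □

The proof shows that if any scheme works in (A), then $\Sigma_p$ does. It also shows that (B) is equivalent to the $\Sigma^1_1$ statement $P\ne\emptyset$. So forcing cannot change which alternative holds.

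Call a class $\mathcal C$ of structures *admissible* if

- its separable members form an analytic class;
- every member contains a rich family of members of $\mathcal C$;
- the union of a continuous chain in $\mathcal C$ belongs to $\mathcal C$.

The classes of all structures, of all Banach spaces and of all Hilbert spaces are admissible. They remain so if a 1-Lipschitz function or a nonempty closed set is added to the data.

A *functor* on $\mathcal C$ assigns to each $X\in\mathcal C$ a function $\varphi^X:X^k\to[-\infty,\infty]$, with $k$ fixed, in a way that is invariant under isomorphisms. It is *Borel* if there is a Borel function $\Phi$ on $T$ such that
$$\varphi^B(a|k)=\Phi(\tau(a))$$
for every separable $B\in\mathcal C$ and every dense sequence $a$ in $B$. This places no condition on the values of $\varphi$ on nonseparable structures.

A substructure $S\in\mathcal C$ of $X$ *reduces* $\varphi$ if $\varphi^S=\varphi^X$ on $S^k$.

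**Theorem 10.** *For a Borel functor $\varphi$ on an admissible class $\mathcal C$, the following are equivalent.*

(i) *Every $X\in\mathcal C$ has a rich family of substructures that reduce $\varphi$.*

(ii) *There is a scheme $\Sigma$ such that, for all $S,X\in\mathcal C$, if $S$ is $\Sigma$-closed in $X$ then $S$ reduces $\varphi$.*

*Proof.* The implication (ii)⇒(i) follows from Proposition 1 and admissibility.

Assume (i), and let $\mathcal K$ be the class of separable members of $\mathcal C$. Let $\Theta$ consist of the pairs $(B,C)$ such that $\Phi(\tau(b))=\Phi(\tau(c))$ for all dense sequences $b$ in $B$ and $c$ in $C$ with $b|k=c|k$. This class is coanalytic. For $B,C\in\mathcal K$, membership in it means that $\varphi^B=\varphi^C$ on $B^k$. So $\Theta$ is coherent on $\mathcal K$.

Suppose that a chain as in Theorem 9(B) exists. Its union lies in $\mathcal C$, so by (i) two members of the chain reduce $\varphi$ in the union. They form a pair in $\Theta$, which is a contradiction. Hence (A) holds for some scheme $\Sigma$.

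Now let $S,X\in\mathcal C$, with $S$ $\Sigma$-closed in $X$, and let $\bar x\in S^k$. By (i) and Proposition 1, there is $B\in\mathcal K$ that contains $\bar x$, is $\Sigma$-closed in $S$, and reduces $\varphi$ in $S$. Likewise there is $C\in\mathcal K$ that contains $B$, is $\Sigma$-closed in $X$, and reduces $\varphi$ in $X$. Then $B$ is $\Sigma$-closed in $C$, and
$$\varphi^S(\bar x)=\varphi^B(\bar x)=\varphi^C(\bar x)=\varphi^X(\bar x).\qquad\square$$

**Corollary 11.** *Let $\mathcal C$ be admissible, and let $\varphi$ be a Borel functor defined on its members of density at most $\aleph_1$. Suppose that, in each such member, every rich family contains at least one substructure that reduces $\varphi$. Then $\varphi$ has a unique extension to $\mathcal C$ satisfying the conditions of Theorem 10.*

*Proof.* The tails of a continuous chain are rich in its union. So the hypothesis again excludes (B), and (A) holds for some $\Sigma$.

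For $X\in\mathcal C$ and $\bar x\in X^k$, consider the rich family of separable $\Sigma$-closed sets $B\subset X$ that belong to $\mathcal C$ and contain $\bar x$. Any two of them lie in a third, so $\varphi^B(\bar x)$ is the same for all of them. Take this number as the value of the extension. By hypothesis it equals $\varphi^X(\bar x)$ when $X$ has density at most $\aleph_1$. The extension satisfies Theorem 10(i), and it is unique because any two rich families have a rich intersection. □

For small classes, the schemes can be eliminated from the criterion.

**Corollary 12.** *In Theorem 9, suppose that $\mathcal K$ has only countably many members up to isomorphism. Then* (A) *holds if and only if $(B,C)\in\Theta$ whenever $B\subset C$ are in $\mathcal K$ and the inclusion is a pointwise limit of isomorphisms of $B$ onto $C$.*

*Proof.* Isomorphisms preserve formulas, and formulas are continuous. So in such a pair $B$ is $\Sigma$-closed in $C$ for every $\Sigma$. This proves necessity.

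For sufficiency, choose the parameter $p$ so that each member of $\mathcal K$ has a code $t$ for which $\{t\}$ is effective. If (A) fails, then Lemma 3 and Proposition 6 give $B\sqsubseteq C$ in $\mathcal K$ with $(B,C)\notin\Theta$.

Let $b$ be a dense sequence in $B$ with $\{\tau(b)\}$ effective. Then $b$ is a coordinatewise limit of dense sequences $c^m$ in $C$ with $\tau(c^m)=\tau(b)$. The isomorphisms of $B$ onto $C$ that take $b$ to $c^m$ converge pointwise to the inclusion. □

For example, the right shift on $\ell_1$ is a pointwise limit of permutations of coordinates. It takes smooth points of the norm to nonsmooth ones. This one observation about a separable space accounts for the known failure of separable reduction of Gâteaux differentiability.

## 6. Remarks concerning regularity and the assumptions

We first indicate how the rates of regularity fit into this setting. Let $X,Y$ be complete metric spaces, and let $F:X\rightrightarrows Y$ have a nonempty closed graph. As in [9], let $\omega^K(x,y)$ be the distance from $(x,y)$ to the graph in the metric $d(x,x')+Kd(y,y')$.

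Give $X\times Y$ the sum metric, and the following functions of two points $(x,y)$ and $(x',y')$:
$$d(x,x'),\qquad d(y,y'),\qquad (1+K)^{-1}\omega^K(x,y')\quad(K>0\text{ rational}).$$
The class of these structures is admissible; the required rich families of rectangles come from [9, Propositions 4 and 7]. Consider the formula
$$\theta_K(x,y)=\inf_u\min\big\{1,\ \big(d(u,x)+2\omega^K(u,y)-\omega^K(x,y)\big)^+\big\}.$$
It vanishes wherever $d(x,F^{-1}(y))\le\omega^K(x,y)$.

Conversely, suppose that $\theta_K$ vanishes near a point $(\bar x,\bar y)$ of the graph. For $(x_0,y)$ close to that point and $0<\eta<1$, we can choose successively points $x_{j+1}$ with
$$d(x_{j+1},x_j)+2\omega^K(x_{j+1},y)\le(1+\eta)\,\omega^K(x_j,y).$$
They stay within $(1+\eta)\omega^K(x_0,y)$ of $x_0$ and converge to a point of $F^{-1}(y)$. Thus $d(x_0,F^{-1}(y))\le\omega^K(x_0,y)$. The same argument works with $y=\bar y$ held fixed.

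By [15, Propositions 2.20 and 2.61], it follows that $\operatorname{reg}F(\bar x|\bar y)$ is the infimum of those $K$ for which $\theta_K$ vanishes near $(\bar x,\bar y)$. Similarly, $\operatorname{subreg}F(\bar x|\bar y)$ is the infimum of those $K$ for which $\theta_K(\cdot,\bar y)$ vanishes near $\bar x$. The latter condition says that, for some rational $r>0$,
$$\sup_x\min\{\theta_K(x,\bar y),\ (r-d(x,\bar x))^+\}=0,$$
and the former has an analogous expression. So both rates are Borel functors, and a single scheme reduces them at all points of the graph.

We end with five examples that show the role of the assumptions.

*The functor must be Borel.* Regard linear orders as discrete structures. Let $\varphi^X$ be the constant 1 if $X$ is well ordered, and 0 otherwise. This functor satisfies Theorem 10(i): in the second case, use the countable subsets that contain a fixed descending sequence.

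Given a scheme $\Sigma$, choose a countable ordinal $\gamma$ that is $\Sigma$-closed in $\omega_1$. The countable orders having a $\Sigma$-closed subset of type $\gamma$ form an analytic class, which contains arbitrarily large countable ordinals. By the boundedness theorem it also contains an order that is not a well-order. So Theorem 10(ii) fails.

*Rich families cannot be replaced by cofinal ones.* Consider linear orders $I$ equipped with integers $e(i,j)$, $i<j$, that are injective in $i$ for each $j$. All proper initial segments of such an order are countable. Give $X=I^{\mathbb N}$ the metric $2^{-\min\{m:\,x_m\ne y_m\}}$. For all $m,m',l$, add the indicator of the relation "$x_m<y_{m'}$ and $e(x_m,y_{m'})=l$", multiplied by $2^{-\max\{m,m'\}}$. These structures form an admissible class.

Let $\varphi^X(x)=1$ if the terms of $x$ have a least upper bound in $I$, and $\varphi^X(x)=0$ otherwise. This functor is Borel. If $I$ is uncountable, the sets $\{i:i\le j\}^{\mathbb N}$ form a cofinal family of separable substructures that reduce $\varphi$. For $I=\omega_1$, however, the sets $\gamma^{\mathbb N}$ with $\gamma$ a countable limit ordinal form a rich family, and none of them reduces $\varphi$.

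*Coherence is needed in Theorem 9.* Take discrete spaces with no further data, and let $\Theta$ consist of the pairs for which $C\setminus B$ is not a singleton. Alternative (A) fails, because the inclusion of an infinite set into a one-point extension is a pointwise limit of bijections. Alternative (B) fails already for three members of a chain.

*The class $\mathcal K$ cannot be an arbitrary coanalytic class in the test of Corollary 12.* Let $\mathcal K$ be the class of countable well-orders and let $\Theta$ be equality. An inclusion that is a pointwise limit of isomorphisms is onto, because well-orders are rigid. Yet the countable ordinals form a chain as in (B).

*Countability is needed in Corollary 12 even for Borel classes.* Let $f$ be a real function on a discrete space $I$. Make $I\times\mathbb R$ a structure whose data include the coordinate $y$ and the function $\frac1\pi\arctan f$. Let $\varphi(i,y)=1$ if $y\in f(I)$, and $\varphi(i,y)=0$ otherwise. Isomorphisms preserve both $y$ and $f(I)$, so their pointwise limits preserve this Borel functor. But if $f(I)$ is uncountable, no substructure $J\times\mathbb R$ with $J$ countable reduces it.

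## References

[1] I. Ben Yaacov, M. Doucha, A. Nies, and T. Tsankov, *Metric Scott analysis*, Adv. Math. **318** (2017), 46–87.

[2] J. M. Borwein and W. B. Moors, *Separable determination of integrability and minimality of the Clarke subdifferential mapping*, Proc. Amer. Math. Soc. **128** (2000), 215–221.

[3] S. Coskey and M. Lupini, *A López-Escobar theorem for metric structures, and the topological Vaught conjecture*, Fund. Math. **234** (2016), 55–72.

[4] M. Cúth, *Separable determination in Banach spaces*, Fund. Math. **243** (2018), 9–27.

[5] M. Cúth and M. Fabian, *Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability*, J. Funct. Anal. **270** (2016), 1361–1378.

[6] M. Cúth and O. F. K. Kalenda, *Rich families and elementary submodels*, Cent. Eur. J. Math. **12** (2014), 1015–1025.

[7] L. A. Harrington, A. S. Kechris, and A. Louveau, *A Glimm–Effros dichotomy for Borel equivalence relations*, J. Amer. Math. Soc. **3** (1990), 903–928.

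[8] M. Fabian and A. Ioffe, *Separable reductions and rich families in the theory of Fréchet subdifferentials*, J. Convex Anal. **23** (2016), 631–648.

[9] M. Fabian, A. D. Ioffe, and J. Revalski, *Separable reduction of local metric regularity*, Proc. Amer. Math. Soc. **146** (2018), 5157–5167.

[10] M. Fabian, A. Ioffe, and J. P. Revalski, *A general scheme for separably reducible properties*, arXiv:2205.01599.

[11] S. Gao, *On automorphism groups of countable structures*, J. Symbolic Logic **63** (1998), 891–896.

[12] S. Gao, *Invariant Descriptive Set Theory*, CRC Press, 2009.

[13] J. Gregory, *Uncountable models and infinitary elementary extensions*, J. Symbolic Logic **38** (1973), 460–470.

[14] A. D. Ioffe, *Separable reduction of metric regularity properties*, Constructive Nonsmooth Analysis and Related Topics, Springer Optim. Appl., vol. 87, Springer, 2014, pp. 25–37.

[15] A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, 2017.

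[16] T. Jech, *Set Theory*, 3rd ed., Springer, 2003.

[17] R. Vaught, *Invariant sets in topology and logic*, Fund. Math. **82** (1974), 269–294.
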